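# Exchange Rates Between Smoothed Learning Models over the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed agnostic learner competes with the best halfspace evaluated on a randomly perturbed input. On the Boolean hypercube the perturbation may be Gaussian noise or random bit flips, and the two models have so far been analyzed separately. We ask when two perturbations define the same learning problem. To each coordinatewise noise we attach a convex body in the plane, the symmetric hull of its characteristic function. For a broad class of noises, including bit flips, dropout and Gaussian noise, every model reduces to every other without changing the input distribution: excess error $\epsilon^{\beta+o(1)}$ in one yields excess error $\epsilon$ in the other. The exponent $\beta$ can be taken to be $1$ exactly when one body contains the other. We compute the optimal exponents between bit flips and small Gaussian noise in both directions. Their product is at least $\pi^2/4-o(1)$, whatever the ratio of the two noise levels. These reductions exist although the two benchmarks can differ by nearly $1/2$.

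## 1 Introduction

Agnostic learning of halfspaces is believed to be intractable without assumptions [Dan16]. Smoothed learning avoids this by relaxing the benchmark. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [CKK+24] compare the learner with the best halfspace whose input receives Gaussian noise. For the hypercube, Kou and Meka [KM25] replaced Gaussian noise by bit flips and developed a separate approximation theory for that model.

The cube is a subset of $\mathbb R^n$, however, so both benchmarks make sense on it, as do others such as dropout. It is not clear that an algorithm or a lower bound for one says anything about another. Comparing the benchmarks directly does not work. We exhibit data on which the bit-flip benchmark has error $1\%$, while the Gaussian benchmark has error $49\%$ unless the Gaussian noise is exponentially smaller. This leads to our question:

> *When can a learner for one perturbation be used for another, and at what cost in accuracy?*

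**Our contribution.** We show that the answer is governed by a picture in the plane. We work with the following coordinatewise case of the general benchmark in [KM25].

**Definition 1.1 (Smoothed benchmark).** A *noise* is a real random variable $\zeta$, and $\boldsymbol\zeta$ denotes a vector of $n$ independent copies. For a distribution of $(\mathbf x,y)\in\{\pm1\}^n\times\{\pm1\}$, let
$$\mathrm{opt}_\zeta=\inf_f\ \mathbb P[f(\mathbf x\odot\boldsymbol\zeta)\ne y],\qquad \mathrm{adv}_\zeta=1-2\,\mathrm{opt}_\zeta,$$
where $f$ ranges over halfspaces $\mathrm{sign}(\langle\mathbf w,\cdot\rangle-\theta)$. A *$\zeta$-learner with excess error $\epsilon$* outputs a hypothesis of error at most $\mathrm{opt}_\zeta+\epsilon$.

Our three main examples are as follows.

- **Bit flips.** $F_\sigma$ equals $-1$ with probability $\sigma\in(0,1/2)$ and $1$ otherwise. We write $\rho=1-2\sigma$.
- **Gaussian noise.** $G_\tau\sim\mathcal N(1,\tau^2)$. On the cube, multiplying by $G_\tau$ is the same as adding $\mathcal N(0,\tau^2)$.
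- **Dropout.** $Z_p$ equals $0$ with probability $p\in(0,1)$ and $1$ otherwise.

**Definition 1.2 (Characteristic body).** Let $\chi_\zeta(a)=\mathbb E e^{ia\zeta}$. The body $K_\zeta\subset\mathbb C$ is the closed convex hull of $\{\pm\chi_\zeta(a):a\in\mathbb R\}$.

Bit flips give an ellipse with semi-axes $1$ and $\rho$. Dropout gives a stadium, and Gaussian noise gives the symmetric hull of a spiral.

Let $\beta(\zeta\to\eta)$ be the least exponent such that an $\eta$-learner with excess error $\epsilon^{\beta+o(1)}$, used as a black box, yields a $\zeta$-learner with excess error $\epsilon$ for the same marginal (Definition 3.3).

**Theorem 1.3 (Informal; see Theorems 4.5–4.7).** *For any two regular noises, $\beta(\zeta\to\eta)$ is finite. It equals $1$ if and only if $K_\zeta\subseteq K_\eta$. As $\sigma,\tau\to0$,*
$$\beta(G_\tau\to F_\sigma)=\max\Big\{1,\ (4+o(1))\frac{\sigma}{\tau^2}\Big\},\qquad \beta(F_\sigma\to G_\tau)=\max\Big\{1,\ \Big(\frac{\pi^2}{16}+o(1)\Big)\frac{\tau^2}{\sigma}\Big\}.$$

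Under sub-exponential tails the cost of the reductions is independent of $n$. For an arbitrary marginal there is an extra factor polynomial in $n$. Thus, for every family of marginals, a $\mathrm{poly}(n,1/\epsilon)$-time learner for one fixed regular noise gives such a learner for all of them.

## 2 Related Work

**Smoothed agnostic learning.** The guarantees of [CKK+24] and [KM25] have exponents polynomial in $1/\epsilon$. For Gaussian noise and sub-Gaussian marginals, Koehler and Wu [KW25] improved the exponent to $\tilde O(1/\tau^2)\log(1/\epsilon)$. Diakonikolas and Kane [DK26] proved a statistical query (SQ) lower bound with exponent $\Omega(1/\tau^2+\log(1/\epsilon))$ for $\tau\ge\epsilon$.

The closest precedent for our reductions is the Berry–Esseen step in [KM25], which replaces part of the flip noise by a Gaussian. That step takes place inside one polynomial construction and costs powers of $1/\epsilon$ in the degree. We know of no earlier black-box reduction between the two models in either direction.

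**Comparing channels and representing halfspaces.** Blackwell [Bla53] ordered channels by their performance on all decision problems. Our order is an analogue for linear classifiers in which signed combinations are allowed.

Writing a halfspace as a combination of complex product functions is central to Gopalan, Kane and Meka [GKM15]. The damping of such products by noise is exploited by Haramaty, Lee and Viola [HLV18]. Goldmann, Håstad and Razborov [GHR92] simulate arbitrary weights by small ones with a polynomial loss in $n$.

To remove the dependence on $n$, we combine the dissociated-set argument of Tao and Vu [TV09] with a counting argument of Goemans (see [Rad98]). Expanding a sinusoid in step functions goes back to Barron [Bar93]. Boosting by relabeling is due to Kalai and Kanade [KK09] and Feldman [Fel10].

## 3 Preliminaries

**Definition 3.1 (Regular noise).** For $A\ge2$, a noise with $\mathbb E\zeta\neq0$ is *$A$-regular* if:

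- **(R1)** $\mathbb Ee^{|\zeta|/A}\le2$.
- **(R2)** Either $\zeta$ takes values in $\{-1,0,1\}$, each with probability at most $1-1/A$, or $\zeta$ has a density bounded by $A$.
- **(R3)** $K_\zeta$ is the closed convex hull of those points $\pm\chi_\zeta(b)$ for which $|\chi_\zeta(b)|\le e^{-b^2/A}$.

It is *regular* if it is $A$-regular for some $A$.

The three examples are regular. So is every noise with nonzero mean, a bounded density and an exponential moment (Lemma D.1).

**Definition 3.2 (Spread).** A marginal $\mu$ has *spread* $\lambda\ge1$ if for every unit vector $\mathbf v$ there is a number $c_{\mathbf v}$ such that $\mathbb P[|\langle\mathbf v,\mathbf x\rangle-c_{\mathbf v}|>\lambda t]\le2e^{-t}$ for all $t\ge0$.

Every marginal on the cube has spread $2\sqrt n$. The $(\alpha,\lambda)$-strictly sub-exponential marginals of [KM25] have spread $2\lambda$.

**Definition 3.3 (Reduction and exchange exponent).** A *reduction from $(\zeta,\epsilon)$ to $(\eta,\epsilon')$ with budget $B$*, for a marginal $\mu$, is a randomized procedure that makes at most $B$ calls. Each call names a function $q(\mathbf x,y)\in[-1,1]$ and is of one of two kinds.

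1. A *statistical query* returns $\mathbb Eq$ to within $1/B$.
2. A *learner call* draws new labels $y'\in\{\pm1\}$ with conditional mean $q(\mathbf x,y)$. It returns any hypothesis whose error on $(\mathbf x,y')$ is within $\epsilon'$ of $\mathrm{opt}_\eta$ for that distribution.

For every labeled distribution with marginal $\mu$, and for all valid answers, the procedure must achieve error $\mathrm{opt}_\zeta+\epsilon$ with probability at least $2/3$.

An exponent $\beta$ is *achievable* if for each $\lambda$ there is $C_0\ge 1$ with the following property. For all small $\epsilon$ and all $n$ large in terms of $\epsilon$, every marginal of spread $\lambda$ admits such a reduction with $\epsilon'=\epsilon^\beta$ and budget $n^{C_0}$. The *exchange exponent* $\beta(\zeta\to\eta)$ is the infimum of the achievable $\beta$.

Our lower bounds allow the reduction to know $\mu$ and to use unlimited time. Our own reductions do not know $\mu$, are efficient, and can be run from samples.

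We use two anti-concentration results.

**Lemma 3.4 ([Ess68]).** *Let $X_j$ be independent real random variables, with independent copies $X_j'$. The probability that $\sum_jX_j$ lies in a given closed interval of length $s$ is at most $C\big(\sum_j\mathbb E\min\{(X_j-X'_j)^2/s^2,1\}\big)^{-1/2}$.*

**Lemma 3.5 ([RV15]).** *If the $X_j$ are independent with densities bounded by $A$, and $\|\mathbf v\|_2=1$, then $\sum_jv_jX_j$ has density at most $\sqrt2A$.*

**Notation.** The letters $C,c$ denote positive absolute constants, $\log$ is the natural logarithm, and $\mathrm{sign}(0)=1$. With $\mu$ fixed, we describe the labels by $\psi(\mathbf x)=\mathbb E[y\mid\mathbf x]$ and write $\mathrm{adv}_\zeta(\psi)$. The negation of a halfspace is a pointwise limit of halfspaces, so $\mathrm{adv}_\zeta=\sup_f|\mathbb E[yf(\mathbf x\odot\boldsymbol\zeta)]|$. This supremum includes constant $f$.

The body $K_\zeta$ contains $\pm1$, lies in the unit disc, and is symmetric about both axes. Its radial function is $r_\zeta(\phi)=\max\{r:re^{i\phi}\in K_\zeta\}$. Finally,
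$$\nu(\zeta)=\frac{\mathrm{Var}\,\zeta}{(\mathbb E\zeta)^2},\qquad \kappa(\tau)=\max_b\,e^{-\tau^2b^2/2}\sin b .$$

## 4 Technical Overview

The argument has three steps. We first show that $\mathrm{adv}_\zeta$ is essentially determined by $K_\zeta$. Boosting then turns a comparison of advantages into a reduction. Finally, a supporting line that separates two bodies gives an instance on which every reduction loses accuracy.

### 4.1 From Halfspaces to Waves

For $\mathbf z\in\mathbb C^n$ and a complex function $\psi$, define
$$\Pi_{\mathbf z}(\mathbf x)=\prod_j(\mathrm{Re}\,z_j+ix_j\,\mathrm{Im}\,z_j),\qquad \omega_\zeta(\psi)=\max_{\mathbf z\in K_\zeta^n}\big|\mathbb E_\mu[\psi\,\Pi_{\mathbf z}]\big|.$$
This is a seminorm. It is invariant under conjugation of $\psi$ and is at most $\mathbb E|\psi|$. Since $x_j=\pm1$, we have two identities:
$$\mathbb E_{\boldsymbol\zeta}\,e^{i\langle\mathbf b,\mathbf x\odot\boldsymbol\zeta\rangle}=\Pi_{\mathbf z}(\mathbf x)\quad\text{for }z_j=\chi_\zeta(b_j),\tag{1}$$
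$$\Pi_{\mathbf z}(\mathbf x)=\Big(\prod_jr_j\Big)e^{i\langle\boldsymbol\phi,\mathbf x\rangle}\quad\text{for }z_j=r_je^{i\phi_j}.\tag{2}$$
On the cube, therefore, every noise maps a plane wave to a damped plane wave. This is what allows a discrete noise to be compared with a continuous one without a central limit theorem.

**Theorem 4.1.** *Let $\zeta$ be $A$-regular, let $\mu$ have spread $\lambda$, and let $\psi$ take values in $[-1,1]$. For $\epsilon\in(0,1]$ put $L=\log(2A\lambda/\epsilon)$.*

*(a) If $\mathrm{adv}_\zeta(\psi)\ge\epsilon$, then $\omega_\zeta(\psi)\ge c\epsilon/(AL^2)$.*

*(b) If $\omega_\zeta(\psi)\ge\epsilon$, then $\mathrm{adv}_\zeta(\psi)\ge c\epsilon/(\lambda(AL)^{3/2})$.*

### 4.2 Counting Scales

The *scale* of a real number $u\ne0$ is $\lfloor\log_2|u|\rfloor$. The sign function has bounded Fourier mass at each scale, but the margins of a Boolean halfspace can occupy a number of scales that grows with $n$. Part (a) rests on the fact that noise leaves only a few of them.

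**Lemma 4.2 (Few scales).** *Let $\zeta$ be $A$-regular and let $\mu$ have spread $\lambda$. For any $\mathbf w$, $\theta$ and $\delta\in(0,1]$, put $U=\langle\mathbf w,\mathbf x\odot\boldsymbol\zeta\rangle-\theta$. There is a set $J$ of at most $CA\log^2(2A\lambda/\delta)$ integers such that, with probability at least $1-\delta$, either $U=0$ or the scale of $U$ lies in $J$.*

The weights either contain a large approximately independent set, which forces anti-concentration, or lie close to a progression of low rank. A progression of low rank meets few scales.

### 4.3 From Advantages to Reductions

**Lemma 4.3 (Boosting).** *Let $0<\gamma\le\epsilon/2$. Suppose that, under $\mu$, every $\psi$ with $\mathrm{adv}_\zeta(\psi)\ge\epsilon/2$ has $\mathrm{adv}_\eta(\psi)\ge\gamma$. Then there is an efficient reduction from $(\zeta,\epsilon)$ to $(\eta,\gamma/4)$ with budget $O(1/\gamma^2)$.*

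### 4.4 Obstructions from Supporting Lines

For $m\ge1$, let
$$M_\zeta^{(m)}(\theta)=\max\{|\mathrm{Re}(e^{-i\theta}z_1\cdots z_m)|:z_1,\dots,z_m\in K_\zeta\}.$$
For $m=1$ this is the support function of $K_\zeta$. Larger $m$ corresponds to inputs in which each bit is repeated $m$ times.

**Lemma 4.4.** *Let $\zeta,\eta$ be regular, $m\ge1$ and $\sin\theta\ne0$. Then $M^{(m)}_\zeta(\theta)$ and $M^{(m)}_\eta(\theta)$ lie in $(0,1)$, and*
$$\beta(\zeta\to\eta)\ge\max\left\{1,\ \frac{\log M^{(m)}_\eta(\theta)}{\log M^{(m)}_\zeta(\theta)}\right\}.$$

### 4.5 Results

**Theorem 4.5 (Reduction).** *Let $\zeta,\eta$ be $A$-regular, and suppose $r_\eta\ge r_\zeta^{\beta}$ for some $\beta\ge1$. For every marginal of spread $\lambda$ and every $\epsilon\in(0,1]$, there is an efficient reduction from $(\zeta,\epsilon)$ to $(\eta,\epsilon')$ with budget $O(1/\epsilon'^2)$, where*
$$\epsilon'=\frac{\epsilon^\beta}{\lambda\,\big(CA\log(2A\lambda/\epsilon)\big)^{4\beta}}.$$
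*In particular, $\beta(\zeta\to\eta)\le\beta$.*

**Theorem 4.6 (Classification).** *For regular noises, $1\le\beta(\zeta\to\eta)<\infty$. Moreover, $\beta(\zeta\to\eta)=1$ if and only if $K_\zeta\subseteq K_\eta$.*

So two models reduce to each other with exponent $1$ exactly when they have the same body.

**Theorem 4.7 (Exact exponents).**

*(i) If $\zeta$ is a bit-flip, Gaussian or dropout noise, then $\beta(\zeta\to F_\sigma)=\max\{1,\nu(F_\sigma)/\nu(\zeta)\}$.*

*(ii) For every $\tau>0$, $\beta(F_\sigma\to G_\tau)=1$ if and only if $\rho\le\kappa(\tau)$.*

*(iii) For $\tau\le2/\pi$, $\beta(F_\sigma\to G_\tau)=\max\{1,\log\kappa(\tau)/\log\rho\}$.*

**Table 1.** Exchange exponents between the standard models.

| Problem | Learner used | Exponent $1$ if and only if | Exponent otherwise |
|---|---|---|---|
| $G_\tau$ | $F_\sigma$ | $\tau^2\ge\rho^{-2}-1$ | $(\rho^{-2}-1)/\tau^2$ |
| $Z_p$ | $F_\sigma$ | $1-p\le\rho^2$ | $(\rho^{-2}-1)(1-p)/p$ |
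| $F_{\sigma'}$ | $F_\sigma$ | $\sigma'\ge\sigma$ | $(\rho^{-2}-1)/((1-2\sigma')^{-2}-1)$ |
| $F_\sigma$ | $G_\tau$ | $\rho\le\kappa(\tau)$ | $\log\kappa(\tau)/\log\rho$, for $\tau\le2/\pi$ |

For $b\ne0$ we have $e^{\tau^2b^2}>1+\tau^2\sin^2b$, so $\kappa(\tau)<(1+\tau^2)^{-1/2}$. Hence no pair $(\sigma,\tau)$ has exponent $1$ in both directions.

As $\tau\to0$, the maximizer defining $\kappa$ tends to $\pi/2$, and $\log(1/\kappa(\tau))\sim\pi^2\tau^2/8$. This gives the formulas in Theorem 1.3.

The constant $\pi^2/4$ has a simple source. For small noise, flips damp a frequency $\phi\in[0,\pi/2]$ by about $e^{-2\sigma\sin^2\phi}$, while Gaussian noise damps it by $e^{-\tau^2\phi^2/2}$. The ratio $\phi^2/\sin^2\phi$ runs from $1$, for slowly varying functions, to $\pi^2/4$, for parities.

**The benchmarks themselves are far apart.** A single call to the learner on the original labels cannot replace our reduction.

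**Theorem 4.8 (Separation).** *For every sufficiently small $\sigma$ there is a labeled distribution, whose marginal has spread $O(1)$, such that $\mathrm{opt}_{F_\sigma}\le0.01$ and $\mathrm{opt}_{G_\tau}\ge0.49$ for all $\tau\ge2^{-c/\sigma}$.*

**Gaussian algorithms transfer to bit flips.** Since $\kappa(\sqrt\sigma)\ge e^{-\pi^2\sigma/8}\ge\rho$, we have $\beta(F_\sigma\to G_{\sqrt\sigma})=1$. Here is one consequence.

**Corollary 4.9.** *Let $\alpha\in(0,1]$, and suppose that $\mathbb P[|\langle\mathbf v,\mathbf x\rangle|>t]\le2e^{-(t/\lambda)^{1+\alpha}}$ for all unit $\mathbf v$ and all $t\ge 0$. Then there is an $F_\sigma$-learner with excess error $\epsilon$ and running time $n^{O(d)}$, where*
$$d=\big(C\lambda^2\sigma^{-1}\log(2\lambda/\sigma\epsilon)\big)^{(1+\alpha)/(2\alpha)}.$$
*Conversely, let $\sigma\le1/4$ and $\epsilon\le c\sigma^4$, and let $n$ be large. Under the uniform marginal, an SQ learner needs a number of queries or an inverse tolerance of $n^{\Omega(\log(1/\epsilon)/\sigma)}$.*

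For comparison, the degree in [KM25] is $(C\sigma^{-1/2}\lambda\log(1/\epsilon)/\epsilon)^{6(1+1/\alpha)^3}$.

## 5 Conclusion and Open Problems

For halfspaces on the cube, all regular smoothing models are polynomially equivalent, and a planar convex body decides when the translation preserves the exponent of the error.

We have not determined $\beta(\zeta\to\eta)$ for every pair. Theorem 4.5 and Lemma 4.4 give upper and lower bounds in general, and we do not know the exact value of $\beta(F_\sigma\to G_\tau)$ when $\tau>2/\pi$ and $\rho>\kappa(\tau)$. Our lower bounds concern reductions that keep the marginal and otherwise use statistical queries. Whether changing the marginal can help is open.

Identity (2) is special to the cube and to linear forms. It would be interesting to find the corresponding invariant for larger alphabets or for polynomial threshold functions.

## References

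[Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[Bla53] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[CKK+24] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024. arXiv:2407.00966.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[DK26] I. Diakonikolas, D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191.

[Ess68] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.

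[Fel10] V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

[GHR92] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Comput. Complexity*, 1992.

[GKM15] P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. *FOCS*, 2015.

[HLV18] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

[KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. *NeurIPS*, 2009.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[KM25] Y. Kou, R. Meka. Smoothed agnostic learning of halfspaces over the hypercube. *NeurIPS*, 2025. arXiv:2511.17782.

[KW25] F. Koehler, B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint, 2025.

[Rad98] T. Radzik. Fractional combinatorial optimization. *Handbook of Combinatorial Optimization*, 1998.

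[RV15] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

[TV09] T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 2009.

## A Wave Approximation of the Advantage

Throughout this appendix $\zeta$ is $A$-regular and $\mu$ has spread $\lambda$.

**Lemma A.1.** *Let $\Lambda(\delta)=CA\lambda\log(4/\delta)$. For every $\mathbf v$, the variable $\langle\mathbf v,\mathbf x\odot\boldsymbol\zeta\rangle$ lies within $\|\mathbf v\|_2\Lambda(\delta)$ of some constant with probability at least $1-\delta$.*

*Proof.* Write the variable as $\mathbb E\zeta\cdot\langle\mathbf v,\mathbf x\rangle+\sum_jv_jx_j(\zeta_j-\mathbb E\zeta)$. By (R1), $\mathbb E|\zeta|\le A$, so the spread controls the first term. For each fixed $\mathbf x$, Bernstein's inequality for sub-exponential variables controls the second. ∎

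### A.1 Proof of Lemma 4.2

We may assume $\mathbf w\ne0$. Put $\Lambda=\Lambda(\delta/2)$.

**Case 1: bounded density.** Lemma 3.5, applied for each fixed $\mathbf x$, gives $\mathbb P[|U|\le\delta\|\mathbf w\|_2/(6A)]\le\delta/2$. By Lemma A.1, there is $u_0$ such that $|U-u_0|\le\Lambda\|\mathbf w\|_2$ with probability at least $1-\delta/2$.

If $|u_0|>2\Lambda\|\mathbf w\|_2$, this confines $U$ to three scales. Otherwise $|U|/\|\mathbf w\|_2\in[\delta/(6A),3\Lambda]$ with probability at least $1-\delta$. This range meets $O(\log(A\Lambda/\delta))$ scales.

**Case 2: values in $\{-1,0,1\}$.** Let $k=\lceil A\log(2/\delta)\rceil$ and $N=\lceil CA/\delta^2\rceil$. Call a set $I\subseteq[n]$ *$s$-free* if $|\sum_{j\in I}m_jw_j|>s$ for every nonzero $\mathbf m\in\{-2,\dots,2\}^I$. Call $s>0$ *fine* if at least one of the following holds:

1. $\sum_j\min\{w_j^2/s^2,1\}\ge N$.
2. There is an $s$-free set of size $k$.

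We claim that a fine $s$ satisfies $\mathbb P[|U|\le s/2]\le\delta/2$. Fix $\mathbf x$. Under condition 1 the claim follows from Lemma 3.4, because two independent copies of $\zeta$ differ by at least $1$ with probability at least $1/A$. Under condition 2, also fix the noise outside the free set. At most one value of the noise on that set gives $|U|\le s/2$, and it has probability at most $(1-1/A)^k\le\delta/2$.

No sufficiently large $s$ is fine. If some value is fine, choose $s$ such that $s/2$ is fine and $s$ is not. If none is, choose $s$ below every nonzero value of $|U|$. In both cases $s$ is not fine, and
$$\mathbb P[0<|U|\le s/4]\le\delta/2.\tag{3}$$

Let $H=\{j:|w_j|>s\}$. Since condition 1 fails, $|H|<N$, and the weights outside $H$ have Euclidean norm at most $s\sqrt N$. Let $I$ be a maximal $s$-free subset of $H$. Since condition 2 fails, $|I|<k$.

For $j\in H\setminus I$, the set $I\cup\{j\}$ has a violating vector $\mathbf m$, necessarily with $m_j\neq0$. Dividing by $m_j$ shows that $w_j$ is within $s$ of some $\sum_{l\in I}a_lw_l$ with $a_l\in\frac12\mathbb Z\cap[-2,2]$. The same is trivially true for $j\in I$.

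Now sum over $H$, and apply Lemma A.1 to the coordinates outside $H$. Put $R=N+\sqrt N\Lambda$. There is a constant $u_0$ such that, with probability at least $1-\delta/2$, the variable $U$ is within $Rs$ of the set
$$\mathcal L=\Big\{u_0+\sum_{l\in I}a_lw_l:\ a_l\in\tfrac12\mathbb Z\cap[-2N,2N]\Big\}.$$
On this event, if $|U|>2Rs$, then the scale of $U$ is within $1$ of the scale of an element of $\mathcal L$. The range $s/4<|U|\le2Rs$ meets only $O(\log R)$ scales. By (3), it remains to count the scales of $\mathcal L$.

Suppose $\mathcal L$ meets $q$ scales. Taking every other one gives $r=\lceil q/2\rceil$ elements of $\mathcal L$, each more than twice the previous one in absolute value. Their $2^r$ subset sums are distinct. Each sum has the form $a_0u_0+\sum_{l\in I}a_lw_l$, with $a_0\in\{0,\dots,r\}$ and $a_l\in\frac12\mathbb Z\cap[-2Nr,2Nr]$. Hence $2^r\le(8Nr+1)^k$, which gives $r=O(k\log(Nk))$.

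The total number of scales is $O(k\log(Nk)+\log R)=O(A\log^2(2A\lambda/\delta))$. ∎

### A.2 Proof of Theorem 4.1

**Part (a).** Choose $\mathbf w,\theta$ with $\mathbb E[y\,\mathrm{sign}(U)]>\epsilon/2$. After lowering $\theta$ slightly, we may also assume $\mathbb P[U=0]=0$.

Let $\varphi$ be the odd continuous function which, on $[0,\infty)$, vanishes outside $[1/2,2]$, equals $1$ at $1$, and is linear on $[1/2,1]$ and on $[1,2]$. If $u$ has scale $j$, then
$$\varphi(2^{-j}u)+\varphi(2^{-j-1}u)=\mathrm{sign}(u),$$
and $\varphi(2^{-l}u)=0$ for all other $l$.

Take $J$ from Lemma 4.2 with $\delta=\epsilon/4$, and let $J'=J\cup(J+1)$. The sum $\sum_{j\in J'}\varphi(2^{-j}U)$ equals $\mathrm{sign}(U)$ with probability at least $1-\epsilon/4$, and it never differs from $\mathrm{sign}(U)$ by more than $1$.

Since $\varphi$ is continuous, piecewise linear and compactly supported, $\varphi(u)=\int\hat\varphi(t)e^{itu}dt$ with $\|\hat\varphi\|_1\le C$. By (1), $|\mathbb E[ye^{itU}]|\le\omega_\zeta(\psi)$ for every $t$. Therefore
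$$\frac\epsilon4\le\sum_{j\in J'}\big|\mathbb E[y\varphi(2^{-j}U)]\big|\le CAL^2\,\omega_\zeta(\psi).$$

**Part (b).** The quantity $|\mathbb E[\psi\Pi_{\mathbf z}]|$ is even and convex in each $z_j$ separately. By (R3) and (1), there is therefore a vector $\mathbf b$ with $|\chi_\zeta(b_j)|\le e^{-b_j^2/A}$ for all $j$ such that $V=\langle\mathbf b,\mathbf x\odot\boldsymbol\zeta\rangle$ satisfies $|\mathbb E[ye^{iV}]|\ge\epsilon/2$. By (1) and (2), the left side is at most $e^{-\|\mathbf b\|_2^2/A}$. Thus $\|\mathbf b\|_2^2\le A\log(2/\epsilon)$.

By Lemma A.1, with probability at least $1-\epsilon/8$ the variable $V$ lies in an interval $[v_0,v_1]$ of length at most $C\lambda(AL)^{3/2}$. Let $\bar V$ be $V$ clipped to this interval. Then $|\mathbb E[ye^{i\bar V}]|\ge\epsilon/4$, and
$$e^{i\bar V}=e^{iv_0}+\int_{v_0}^{v_1}ie^{i\theta}\,\mathbf 1[V\ge\theta]\,d\theta .$$
Each indicator is the average of a halfspace and the constant $1$. Hence $\epsilon/4\le(1+v_1-v_0)\,\mathrm{adv}_\zeta(\psi)$. ∎

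## B Constructing the Reductions

### B.1 Proof of Lemma 4.3

We follow the potential method of [KK09]. Let $W(t)=\min\{1,\max\{0,1-t\}\}$ and $\Phi(t)=\int_t^\infty W$. Then $\Phi\ge0$, $\Phi(0)=1/2$, and $\Phi'=-W$ is $1$-Lipschitz.

Start with the real-valued function $H=0$, and repeat the following $\lfloor16/\gamma^2\rfloor+1$ times.

1. Record the hypothesis $s=\mathrm{sign}(H)$.
2. Call the learner on labels $y'$ with conditional mean $yW(yH(\mathbf x))$, obtaining $h$.
3. Estimate $\mathbb E[y'h]$ and $\mathbb E[-y's]$ to within $\gamma/8$. Let $h^*\in\{h,-s\}$ have the larger estimate.
4. Replace $H$ by $H+(\gamma/4)h^*$.

Consider a round in which $s$ has error more than $\mathrm{opt}_\zeta+\epsilon/2$. Then some $g(\mathbf x)=\mathbb E_{\boldsymbol\zeta}f(\mathbf x\odot\boldsymbol\zeta)$ has $\mathbb E[y(g-s)]>\epsilon$. Pointwise,
$$W(yH)\,y(g-s)\ge y(g-s).$$
Indeed, if $ys=-1$ then $W(yH)=1$, and if $ys=1$ then $y(g-s)\le0$.

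Hence $\mathbb E[y'g]\ge\epsilon/2$ or $\mathbb E[-y's]\ge\epsilon/2$. In the first case the relabeled distribution has $\mathrm{adv}_\eta\ge\gamma$, so $\mathbb E[y'h]\ge\gamma/2$. In either case $\mathbb E[y'h^*]\ge\gamma/4$. The potential $\mathbb E\Phi(yH)$ then decreases by at least $(\gamma/4)^2-\frac12(\gamma/4)^2=\gamma^2/32$.

This cannot happen in every round. So some recorded hypothesis has error at most $\mathrm{opt}_\zeta+\epsilon/2$. Estimate all their errors to within $\gamma/8$ and return the best. ∎

### B.2 Proof of Theorem 4.5

By (2),
$$\omega_\zeta(\psi)=\max_{\boldsymbol\phi}\ \Big(\prod_jr_\zeta(\phi_j)\Big)\big|\mathbb E[\psi e^{i\langle\boldsymbol\phi,\mathbf x\rangle}]\big|.$$
The last factor is at most $1$ and $\beta\ge1$, so $\omega_\eta(\psi)\ge\omega_\zeta(\psi)^\beta$.

Let $L=\log(2A\lambda/\epsilon)$, and suppose $\mathrm{adv}_\zeta(\psi)\ge\epsilon/2$. Theorem 4.1(a) gives $\omega_\eta(\psi)\ge(c\epsilon/(AL^2))^\beta$. Theorem 4.1(b), whose logarithmic factor is now $O(\beta L)$, gives
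$$\mathrm{adv}_\eta(\psi)\ge\frac{c\,(c\epsilon/(AL^2))^\beta}{\lambda(A\beta L)^{3/2}}\ge\frac{4\epsilon^\beta}{\lambda(CAL)^{4\beta}}.$$
Lemma 4.3 completes the proof. ∎

## C Optimality of the Exponents

For $\nu>0$, define the ellipse $\mathcal E_\nu=\{z:|z|^2+\nu(\mathrm{Im}\,z)^2\le1\}$. Its radial and support functions are
$$(1+\nu\sin^2\phi)^{-1/2}\qquad\text{and}\qquad\Big(1-\frac{\nu}{1+\nu}\sin^2\theta\Big)^{1/2}.$$
Since $\chi_{F_\sigma}(a)=\cos a+i\rho\sin a$, we have $K_{F_\sigma}=\mathcal E_\nu$ with $\nu=\rho^{-2}-1=\nu(F_\sigma)$.

**Lemma C.1.**

*(i) For every regular $\zeta$ there are $\nu_1,\nu_2\in(0,\infty)$ with $\mathcal E_{\nu_1}\subseteq K_\zeta\subseteq\mathcal E_{\nu_2}$.*

*(ii) A product of $m$ points of $\mathcal E_\nu$ lies in $\mathcal E_{\nu/m}$.*

*(iii) If $K_\zeta\subseteq\mathcal E_\nu$ and $\mathcal E_{\nu'}\subseteq K_\eta$, then $r_\eta\ge r_\zeta^\beta$ for $\beta=\max\{1,\nu'/\nu\}$.*

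*Proof.* (i) As $b\to0$, $\chi_\zeta(b)=1+ib\,\mathbb E\zeta+O(b^2)$, and $\mathbb E\zeta\ne0$. So $r_\zeta(\phi)\ge1-O(\phi^2)$ near $0$, and by symmetry the same holds near $\pi$. Also $K_\zeta$ contains a disc about the origin. Together these give the first inclusion for large $\nu_1$.

For $b$ as in (R3), we have $|\mathrm{Im}\,\chi_\zeta(b)|\le\min\{1,A|b|\}$ and $1-|\chi_\zeta(b)|^2\ge\frac12\min\{1,b^2/A\}$. So the second inclusion holds with $\nu_2=1/(2A^3)$.

(ii) Write the points as $r_le^{i\phi_l}$, which we may assume are nonzero. Then
$$\prod_lr_l^{-2}\ge1+\nu\sum_l\sin^2\phi_l\ge1+\frac\nu m\sin^2\Big(\sum_l\phi_l\Big).$$

(iii) By Bernoulli's inequality, $1+\nu'\sin^2\phi\le(1+\nu\sin^2\phi)^\beta$. ∎

### C.1 Proof of Lemma 4.4

Write $M_\zeta$ and $M_\eta$ for the two quantities. By Lemma C.1(i) and (ii), both lie in $(|\cos\theta|,1)$. Also, there is $\nu>0$ such that every product of $m$ points of $K_\eta$ lies in $\mathcal E_\nu$.

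**The instances.** Let $n=mN$. Draw $\mathbf u$ uniformly from $\{\pm1\}^N$, and form $\mathbf x$ by repeating each bit $m$ times. By Hoeffding's inequality, this marginal has spread $2\sqrt m$. We regard all functions as functions of $\mathbf u$, and take Fourier coefficients in $\mathbf u$. Note that $\Pi_{\mathbf z}(\mathbf x)=\Pi_{\mathbf z'}(\mathbf u)$, where $z'_j$ is the product of the entries of $\mathbf z$ in block $j$.

Suppose $\beta$ is achievable, with budget $B=n^{C_0}$ for this spread. Put $t=\lceil3C_0\rceil$. Fix a large integer $k$ and a number $a\in(0,1]$, and let $P=(k+1)^t$. We take $N$ large last.

For a $k$-subset $S\subseteq[N]$, let $e_S=\exp(-i\theta\sum_{j\in S}u_j)$. Let $\ell_S$ be its part of degree at most $t$. For large $k$,
$$\|\ell_S\|_\infty\le P|\cos\theta|^{k-t}\le M_\zeta^k/2.$$
Since $\mathbb E\,\Pi_{\mathbf z'}=\prod_j\mathrm{Re}\,z'_j$, we have $\omega_\zeta(e_S)=M_\zeta^k$.

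Let $\psi_S$ be the real or the imaginary part of $\frac a2(e_S-\ell_S)$, whichever has the larger $\omega_\zeta$. Then $|\psi_S|\le1$ and $\omega_\zeta(\psi_S)\ge aM_\zeta^k/8$. By Theorem 4.1(b),
$$\mathrm{adv}_\zeta(\psi_S)\ge3\epsilon,\qquad\text{where }\epsilon=(aM_\zeta^k)^{1+o(1)}.\tag{4}$$
Here and below, $o(1)$ tends to zero with the base of the power and does not depend on $N$.

**Most $S$ are invisible to a fixed function.** Choose $d\ge k$ with $(1+\nu)^{-(d-k)}\le M_\eta^{2k}$. For $q:\{\pm1\}^N\to[-1,1]$, call $S$ *good for $q$* if
$$\sum_{|T|\le d,\ |T\cap S|>t}\hat q(T)^2\le B^{-2}.$$
For a uniformly random $S$, the left side has expectation at most $(dk/N)^{t+1}$. Since $t+1>3C_0$, Markov's inequality shows that $S$ fails to be good with probability $o(1/B)$ as $N\to\infty$.

Suppose $S$ is good for $q$. The Fourier expansion of $\psi_S$ uses only subsets of $S$ with more than $t$ elements. So Cauchy–Schwarz gives
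$$|\mathbb E[q\psi_S]|\le1/B.\tag{5}$$

Next, take $\mathbf z\in K_\eta^n$ and write $Q=e_S\Pi_{\mathbf z}=\Pi_{\mathbf z''}(\mathbf u)$. All $|z_j''|\le1$. For $j\in S$ we have $|\mathrm{Re}\,z''_j|\le M_\eta$, and for $j\notin S$ we have $z''_j\in\mathcal E_\nu$. Since $Q$ is a product over coordinates, it follows that
$$\sum_{|T\cap S|\le t}|\hat Q(T)|^2\le PM_\eta^{2(k-t)},\qquad\sum_T(1+\nu)^{|T\setminus S|}|\hat Q(T)|^2\le1.$$
By the second bound, the Fourier weight of $Q$ above degree $d$ is at most $M_\eta^{2k}$.

Split $\mathbb E[qQ]=\sum_T\hat q(T)\hat Q(T)$ into the sets with $|T\cap S|\le t$, the other sets with $|T|>d$, and the rest. Cauchy–Schwarz on each part gives
$$|\mathbb E[qQ]|\le PM_\eta^{k-t}+M_\eta^k+1/B .$$
Adding the contribution of $\ell_S$, we get $\omega_\eta(q\psi_S)\le2aPM_\eta^{k-t}$ for large $N$. By Theorem 4.1(a),
$$\mathrm{adv}_\eta(q\psi_S)\le\gamma,\qquad\text{where }\gamma=(aPM_\eta^{k-t})^{1-o(1)}.\tag{6}$$

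**Answering without knowing $S$.** Suppose $\gamma\le\epsilon^\beta$. Write the function in each call as $q_0(\mathbf x)+yq_1(\mathbf x)$, where $|q_0|,|q_1|\le1$. Answer a statistical query by $\mathbb Eq_0$, and answer a learner call by $h=\mathrm{sign}(q_0)$. Once the reduction's randomness is fixed, this run does not depend on $S$.

A $1-o(1)$ fraction of the sets $S$ are good for every $q_1$, for every $q_1h$, and for the final hypothesis of the run. Fix such an $S$, and let the labels have conditional mean $\psi_S$.

- The statistical answers are valid, by (5).
- In a learner call, the new labels have conditional mean $q_0+q_1\psi_S$. By (5), the answer $h$ has correlation at least $\mathbb E|q_0|-1/B$ with them. By (6), their $\eta$-advantage is at most $\mathbb E|q_0|+\gamma$. So $h$ has excess error at most $(\gamma+1/B)/2\le\epsilon^\beta$, and the answer is valid.
- The final hypothesis has correlation at most $1/B$ with $y$. By (4), its excess error is larger than $\epsilon$.

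Averaging over $S$, there is a fixed $S$ on which the reduction fails with probability $1-o(1)$. This is a contradiction. Hence $\epsilon^\beta<\gamma$ whenever $\epsilon$ is small enough.

Taking $a=1$ and $k\to\infty$ gives $\beta\ge\log M_\eta/\log M_\zeta$. Fixing $k$ and letting $a\to0$ gives $\beta\ge1$. ∎

### C.2 Proof of Theorem 4.6

Finiteness follows from Lemma C.1(i), (iii) and Theorem 4.5. The bound $\beta(\zeta\to\eta)\ge1$ is part of Lemma 4.4.

If $K_\zeta\subseteq K_\eta$, then Theorem 4.5 applies with $\beta=1$. Otherwise a separating line gives $\theta$ with $M^{(1)}_\zeta(\theta)>M^{(1)}_\eta(\theta)$. Both support functions equal $1$ when $\sin\theta=0$, so $\sin\theta\neq0$. Lemma 4.4 then gives $\beta(\zeta\to\eta)>1$. ∎

### C.3 Proof of Theorem 4.7

**Part (i).** Put $\nu=\nu(\zeta)$ and $\nu'=\nu(F_\sigma)$. We first check that $K_\zeta\subseteq\mathcal E_\nu$.

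- For flips this is an equality.
- For $G_\tau$ we have $\nu=\tau^2$, and $e^{-\tau^2b^2}(1+\tau^2\sin^2b)\le1$.
- For $Z_p$ we have $\nu=p/(1-p)$, and
$$|\chi(b)|^2+\nu(\mathrm{Im}\,\chi(b))^2=1-p(1-p)(1-\cos b)^2\le1.$$

Lemma C.1(iii) and Theorem 4.5 now give the upper bound.

For the lower bound, Lemma C.1(ii) gives
$$M^{(m)}_{F_\sigma}(\theta)^2\le1-\frac{\nu'}{m+\nu'}\sin^2\theta .$$
Let $\bar\zeta$ be the average of $m$ independent copies of $\zeta$. Taking every $z_l=\chi_\zeta(b/m)$ gives
$$M^{(m)}_\zeta(\theta)\ge\max_b\mathbb E\cos(b\bar\zeta-\theta)\ge1-\tfrac12\min_b\mathbb E(b\bar\zeta-\theta)^2=1-\frac{\theta^2}2\cdot\frac{\nu}{m+\nu}.$$
Letting $\theta\to0$ in Lemma 4.4 yields $\beta(\zeta\to F_\sigma)\ge\frac{\nu'}\nu\cdot\frac{m+\nu}{m+\nu'}$. Now let $m\to\infty$.

**Parts (ii) and (iii).** Write $\kappa=\kappa(\tau)$. Lemma 4.4 with $m=1$ and $\theta=\pi/2$ gives
$$\beta(F_\sigma\to G_\tau)\ge\max\{1,\log\kappa/\log\rho\}.$$
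This proves the "only if" in (ii) and the lower bound in (iii).

The maximum defining $\kappa$ is attained at some $b^*\in(0,\pi/2]$. The body $K_{G_\tau}$ contains the spiral $e^{-\tau^2b^2/2}e^{ib}$. It also contains the horizontal segment joining the point at $b^*$ to its mirror image. So on $[0,\pi/2]$ we have $r_{G_\tau}\ge\underline r$, where
$$\underline r(\phi)=\begin{cases}e^{-\tau^2\phi^2/2},&\phi\le b^*,\\ \kappa/\sin\phi,&\phi\ge b^*.\end{cases}$$
The two expressions agree at $b^*$. By symmetry, it suffices to consider $\phi\in[0,\pi/2]$.

For (ii), we show that
$$\underline r(\phi)^{-2}\le\cos^2\phi+\kappa^{-2}\sin^2\phi .$$
This is immediate for $\phi\ge b^*$. It extends from $b^*$ to smaller $\phi$ because $(e^{\tau^2\phi^2}-1)/\sin^2\phi$ is increasing. Thus $K_{G_\tau}$ contains the ellipse with semi-axes $1$ and $\kappa$, and so it contains $K_{F_\sigma}$ whenever $\rho\le\kappa$.

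For (iii), the assumption $\tau\le2/\pi$ gives $\log(1/\kappa)\le\pi^2\tau^2/8\le1/2$. Put $s=\sin^2\phi$. We claim that $\underline r(\phi)\ge\kappa^s$. For $\phi\ge b^*$ this follows from
$$\tfrac12\log(1/s)\ge\tfrac12(1-s)\ge(1-s)\log(1/\kappa).$$
It extends from $b^*$ to smaller $\phi$ because $\phi^2/\sin^2\phi$ is increasing.

On the other hand, the weighted AM–GM inequality gives
$$r_{F_\sigma}(\phi)=(1-s+s\rho^{-2})^{-1/2}\le\rho^s .$$
Therefore $r_{G_\tau}\ge r_{F_\sigma}^\beta$ for $\beta=\max\{1,\log\kappa/\log\rho\}$, and Theorem 4.5 applies. ∎

## D Remaining Proofs and Auxiliary Lemmas

### D.1 Proof of Theorem 4.8

Let $k=\lfloor1/(200\sigma)\rfloor$ and $\mathbf x=(\mathbf u,\mathbf v)\in\{\pm1\}^{2k}$. Draw $j\in[k]$ and $y\in\{\pm1\}$ uniformly and independently.

- For $l<j$, let $u_l=v_l$ be a fresh uniform bit.
- Let $u_j=y$ and $v_j=-y$.
- For $l>j$, let $u_l$ and $v_l$ be independent uniform bits.

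Each of $\mathbf u$ and $\mathbf v$ is uniform, so the marginal has spread $O(1)$. Also $y=\mathrm{sign}(\sum_l2^{-l}(u_l-v_l))$, so $\mathrm{opt}_{F_\sigma}\le2k\sigma\le0.01$.

Now let $\tau\ge\tau_0=2^{-c/\sigma}$. Constants have zero advantage, so consider a halfspace with a unit weight vector. Let $m_l$ be the larger absolute value of its two weights on $(u_l,v_l)$.

Given $j$, the Gaussian-perturbed linear form, including the threshold, is $yd_j+X_j$. Here $|d_j|\le2m_j$, and $X_j$ is independent of $y$. The conditional advantage is therefore at most $\mathbb P[|X_j|\le2m_j]$.

If $m_j\le\tau_0/k$, the Gaussian part of $X_j$ bounds this probability by $2/k$. The other indices fall into at most $Q=2+\log_2(k/\tau_0)$ classes, according to the scale of $m_j$. If $j$ is followed by $t$ later indices in its class, Lemma 3.4 applied to those pairs bounds the probability by $C/\sqrt{t+1}$.

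A class of size $k'$ thus contributes $O(\sqrt{k'})$ in total. By Cauchy–Schwarz,
$$\mathrm{adv}_{G_\tau}\le2/k+C\sqrt{Q/k}.$$
This is at most $0.02$ when $c$ and $\sigma$ are small enough. ∎

### D.2 Proof of Corollary 4.9

We first give a Gaussian learner, by a band-limited approximation of the kind used in [KW25]. Let $\tau\le1$. A Gaussian-smoothed halfspace is either constant or equal to $g(u)$, where $u=\langle\mathbf w,\mathbf x\rangle$, $\|\mathbf w\|_2=1$, and
$$g(u)=g(0)+\frac1\pi\int e^{-\tau^2t^2/2-it\theta}\,\frac{e^{itu}-1}{it}\,dt .$$

Restricting the integral to $|t|\le T=\sqrt{2\log(8/\delta)}/\tau$ changes $g$ by at most $\delta/2$. Replacing $e^{itu}$ by its Taylor polynomial of degree $d-1$ changes it by at most a further $(T|u|)^d/d!$. The tail assumption gives $\mathbb E|u|^d\le(C\lambda d^{1/(1+\alpha)})^d$, and on the cube it forces $\lambda\ge1$. So degree $d=\lceil(C\lambda T)^{1+1/\alpha}\rceil$ gives $L_1$ error at most $\delta$.

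For a sample size and running time polynomial in $n^d/\delta$, $L_1$ polynomial regression achieves error at most $\frac12\min_{\deg p\le d}\mathbb E|y-p|+\delta$ [KKMS08]. Since $\frac12\mathbb E|y-g|$ is the smoothed error of the halfspace, this is a $G_\tau$-learner with excess error $O(\delta)$. Apply Theorem 4.5 with $\tau=\sqrt\sigma$, $\beta=1$ and $A=O(1/\sigma)$, taking $\delta$ to be a small multiple of $\epsilon'$. Then $\log(1/\delta)=O(\log(2\lambda/\sigma\epsilon))$, which gives the stated running time.

For the lower bound, let the label be a parity of $k=\lfloor\log(1/\epsilon)/(8\sigma)\rfloor$ coordinates. Taking $z_j=i\rho$ on these coordinates and $z_j=1$ elsewhere gives $\omega_{F_\sigma}\ge\rho^k\ge\sqrt\epsilon$. By Theorem 4.1(b), $\mathrm{adv}_{F_\sigma}\ge3\epsilon$ when $\epsilon\le c\sigma^4$. So a learner must find a hypothesis with correlation at least $\epsilon$ with an unknown one of $\binom nk$ orthogonal parities. For large $n$, this requires a number of queries or an inverse tolerance of $n^{\Omega(k)}$ [BFJ+94]. ∎

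### D.3 Regularity of the Examples

**Lemma D.1.** *The noises $F_\sigma$, $Z_p$ and $G_\tau$ are $A$-regular with $A=3/\sigma$, $A=5/(p(1-p))$ and $A=O(\tau+\tau^{-2})$, respectively. Every noise with nonzero mean, a bounded density and a finite exponential moment is regular.*

*Proof.* Conditions (R1) and (R2) are immediate, so we check (R3).

For $F_\sigma$, we have $\chi(b+\pi)=-\chi(b)$. For $|b|\le\pi/2$,
$$|\chi(b)|^2=1-4\sigma(1-\sigma)\sin^2b\le e^{-8\sigma b^2/\pi^2}.$$

For $Z_p$, the function $\chi$ has period $2\pi$. For $|b|\le\pi$,
$$|\chi(b)|^2=1-4p(1-p)\sin^2(b/2)\le e^{-4p(1-p)b^2/\pi^2}.$$

For $G_\tau$, we have $|\chi(b)|=e^{-\tau^2b^2/2}$.

In the last case, $K_\zeta$ contains a disc about the origin, because $\mathbb E\zeta\ne0$. By the Riemann–Lebesgue lemma, $\chi(b)$ lies in the concentric disc of half the radius for all $b$ outside some interval $[-b_0,b_0]$. So $K_\zeta$ is generated by the points $\pm\chi(b)$ with $|b|\le b_0$. We have $|\chi(b)|<1$ for $b\ne0$, and $|\chi(b)|^2=1-b^2\,\mathrm{Var}\,\zeta+o(b^2)$ near $0$. By compactness, $|\chi(b)|\le e^{-b^2/A}$ on $[-b_0,b_0]$ once $A$ is large enough. ∎
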